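\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\rho}{\varrho}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tv}[1]{\Vert #1\Vert_{\rm tv}}

\begin{document}
\title{Doubly-intractable distributions under inexact simulation: stability and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Monte Carlo error bounds of Habeck, Rudolf and Sprungk for posteriors with a Gibbs likelihood require exact draws from the Gibbs distribution. We determine how far they can be extended if the draws have total variation error $\eta$. Let the state space be finite and let the Boltzmann factors differ by a factor of at most $\kappa\ge3$. Consider algorithms that learn about the normalizing function only through the draws, of which they may use arbitrarily many. Their smallest worst-case total variation error is of order $\min\{1,\kappa\eta\}$. It drops to $\min\{1,\eta\sqrt{\log\kappa}\}$ for exponential families with a convex parameter set, and to $\eta$ if the prior is also log-concave. In the last setting we prove stability estimates that are free of the dimension, the system size and the data. In every R\'enyi divergence, a change of the base measure moves the posterior at most as far as the most affected Gibbs distribution, and this constant one is optimal. In total variation the constant is at most six. In contrast, the large-sample limit of their multiple importance sampler can be asymptotically singular to the posterior of an Ising chain with $n$ edges whenever $\log(1/\eta)=o(\sqrt n)$.
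\end{abstract}

{\bf Classification. Primary: 62F15; Secondary: 60E15, 65C05.}

\section{Introduction}
Let $\Theta$ be a parameter space with a $\sigma$-finite prior $\mu$, and let $G$ be a measurable space with a $\sigma$-finite base measure $\nu$. Measurable functions $h\colon G\times\Theta\to\R$ and $\Phi\colon\Theta\to\R$ determine
\[
Z(\theta):=\int_G e^{-h(x,\theta)}\nu(\dd x),\qquad
\rho_\theta(\dd x):=\frac{e^{-h(x,\theta)}}{Z(\theta)}\nu(\dd x),\qquad
\pi_Z(\dd\theta):=\frac{e^{-\Phi(\theta)}}{C_Z\,Z(\theta)}\mu(\dd\theta),
\]
where $C_Z$ makes $\pi_Z$ a probability measure. If $\Phi=h(x_{\rm obs},\cdot)$, then $\pi_Z$ is the posterior given one observation $x_{\rm obs}$ from the Gibbs distribution $\rho_\theta$. A second base measure $\wt\nu$ gives $\wt Z$, $\wt\rho_\theta$ and $\pi_{\wt Z}$. We always assume that $Z$, $\wt Z$, $C_Z$ and $C_{\wt Z}$ are positive and finite. We write $P(g)$ for the integral of $g$ w.r.t.~$P$, and $\Vert\cdot\Vert_{P,p}$ for the $L^p(P)$-norm. The total variation distance is the $L^1$-distance of densities, so it takes values in $[0,2]$.

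Habeck, Rudolf and Sprungk \cite[Theorems~2.1 and~2.8]{HRS} proved that
\begin{equation}\label{eq:HRS}
\tv{\pi_Z-\pi_{\wt Z}}\le2\Big\Vert\frac Z{\wt Z}-1\Big\Vert_{\pi_Z,1},\qquad
W(\pi_Z,\pi_{\wt Z})\le4\,|\pi_Z|^{(2)}\Big\Vert\frac Z{\wt Z}-1\Big\Vert_{\pi_Z,2},
\end{equation}
the second estimate being valid if the last norm is at most $1/2$. Here $W$ is the $1$-Wasserstein distance and $|\pi_Z|^{(2)}$ is the infimum over $\theta_0$ of the $L^2(\pi_Z)$-norm of the distance to $\theta_0$. They deduced that a multiple importance sampler recovers $\pi_Z$ at the rate $N^{-1/2}$, with a constant that depends on bounds $\ell(\theta)\le e^{-h(x,\theta)}\le u(\theta)$. This needs exact draws from $\rho_\theta$. One of their arguments for that assumption is that Markov chains provide approximate draws. We ask how much accuracy can be reached with approximate draws. The following model serves as a test case.

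\begin{example}[Ising chain]\label{ex:ising}
For even $n$ let $\nu$ be the counting measure on $G=\{-1,1\}^{n+1}$. Let $\Theta=[-1,1]$ and $h(x,\theta)=\theta H(x)$ with $H(x)=-\sum_{i=1}^nx_ix_{i+1}$. Then $Z(\theta)=2^{n+1}\cosh^n\theta$, and we may take $u/\ell\le e^{2n}$. We assume $H(x_{\rm obs})=0$, so that $\Phi=0$.
\end{example}

Suppose that $G$ is finite, that $u/\ell\le\kappa$ with $\kappa\ge3$, and that the draws have total variation error at most $\eta\le1$. Theorem~\ref{thm:floor} gives, up to absolute constants, the smallest worst-case total variation error of algorithms that know $h$ but see $\nu$ only through the draws:
\begin{center}
\begin{tabular}{ll}
arbitrary $h$ and prior, as in \cite{HRS}: & $\min\{1,\kappa\eta\}$,\\
$h$ linear in $\theta$, convex $\Theta$, arbitrary prior: & $\min\{1,\eta\sqrt{\log\kappa}\}$,\\
$h$ linear in $\theta$, convex $\Theta$, log-concave prior: & $\eta$.
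\end{tabular}
\end{center}
For one-parameter exponential families and $\eta\to0$, Theorem~\ref{thm:instance} adds a lower bound for each individual model and prior. Theorem~\ref{thm:MIS} shows that the large-sample limit of the estimator of \cite{HRS} can be far worse than the last line of the table, however its parameters are chosen.

The last line rests on new stability estimates. For linear $h$, convex $\Theta$ and a log-concave prior we prove
\[
D_\alpha(\pi_Z\Vert\pi_{\wt Z})\le\sup_{\theta}D_\alpha(\rho_\theta\Vert\wt\rho_\theta),\qquad
\tv{\pi_Z-\pi_{\wt Z}}\le6\sup_\theta\tv{\rho_\theta-\wt\rho_\theta},
\]
where $D_\alpha$ is the R\'enyi divergence of any order $\alpha>0$. The first estimate includes the Hellinger distance and the Kullback--Leibler divergence, which are suggested for further study in \cite{HRS}. It can hold with equality, and if it holds for all Gaussian families, then the prior is log-concave. In the same setting, after rescaling $\wt Z$, both norms in \eqref{eq:HRS} are controlled by the discrepancy of $\rho_\theta$ and $\wt\rho_\theta$ on half-spaces, provided that it is small.

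We now relate this to earlier work. Inexact draws are usually handled by coupling them with exact ones, which costs $N\eta$ for $N$ draws, see \cite{SVV} and \cite[Theorem~8]{Kol}. For instance, to estimate a ratio $e^q$ of partition functions with relative error $\varepsilon$, for energies in $\{0\}\cup[1,n]$, the analysis in \cite{Kol} asks for $\eta$ of order $\varepsilon^2/(q\log n)$. The lower bounds in \cite{Kol,HK,GLYYZ} concern the number of exact draws. Ours hold for any number of inexact ones. Perturbation bounds for noisy Markov chains \cite{AFEB,MRS} involve the convergence rate of the unperturbed chain. The local Lipschitz estimates in \cite{Spr}, like \eqref{eq:HRS}, start from a bound on the error of the likelihood at the observed data. On average over data drawn from the prior predictive distribution, the posterior error is at most $2\eta$ by a comparison of the joint laws. This says little about a given observation, and for general perturbations of a model that are small in total variation no uniform bound is possible \cite{OSS}. Our estimates hold for every observation.

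Several of our tools are known. Lemma~\ref{lem:PL} is the analogue for the Laplace transform of a concavity property of the Legendre transform, see \cite{CK}. The variance inequality \eqref{eq:var} also follows from the Brascamp--Lieb \cite{BL} and Cram\'er--Rao inequalities. For log-concave $\nu$ it amounts to the spectral gap bound of Gu, Shi and Tian \cite[Theorem~1]{GST} for the sampler introduced in \cite{GLLST}. We also use Bennett's acceptance ratio identity \cite{Ben}, Maurey's derivation of concentration from the Pr\'ekopa--Leindler inequality \cite{Mau}, cooling schedules as in \cite{SVV,Kol}, and minimum distance estimation \cite{DL}. To our knowledge, the resulting stability estimates and matching error bounds are new.

Section~\ref{sec:stab} contains the stability results together with examples for their sharpness. Section~\ref{sec:MC} contains the lower bounds for Monte Carlo recovery.

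\section{Stability results}\label{sec:stab}
We use two sets of conditions.

\begin{assumption}\label{ass:lin}
$\Theta\subseteq\R^d$ is a convex Borel set, and $h(x,\theta)=\langle\theta,H(x)\rangle$ for a measurable $H\colon G\to\R^d$.
\end{assumption}

\begin{assumption}\label{ass:lc}
Assumption~\ref{ass:lin} holds, $\mu(\dd\theta)=e^{-V(\theta)}\dd\theta$ with $V\colon\Theta\to\R$, and $\Phi+V$ is convex.
\end{assumption}

The second assumption covers every log-concave prior density, proper or not, and every observation. Under it, $f$ and $\wt f$ denote the Lebesgue densities of $\pi_Z$ and $\pi_{\wt Z}$. We recall the Pr\'ekopa--Leindler inequality, see \cite{Gar}. If $t\in(0,1)$ and nonnegative measurable functions on $\R^d$ satisfy $g((1-t)\theta_0+t\theta_1)\ge g_0(\theta_0)^{1-t}g_1(\theta_1)^t$ for all $\theta_0,\theta_1$, then $\int g\ge(\int g_0)^{1-t}(\int g_1)^t$.

\subsection{R\'enyi divergences}
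For probability measures $P,Q$ with densities $p,q$ and $\alpha\in(0,\infty)\setminus\{1\}$ let
\[
D_\alpha(P\Vert Q):=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha},
\]
with the value $\infty$ if $\alpha>1$ and $P\not\ll Q$. As $\alpha\uparrow1$, this increases to the Kullback--Leibler divergence $D_1(P\Vert Q)$, see \cite{EH}. To display the dependence on the base measure we write $Z_\nu$ and $C(\nu):=\int e^{-\Phi}Z_\nu^{-1}\dd\mu$.

\begin{lemma}\label{lem:PL}
Let Assumption~\ref{ass:lc} hold and let $t\in(0,1)$. Suppose that $\nu_0,\nu_1,\nu_t$ have densities $w_0$, $w_1$, $w_0^{1-t}w_1^t$ w.r.t.~a common measure, and that their normalizing functions are positive and finite. Then $C(\nu_t)\ge C(\nu_0)^{1-t}C(\nu_1)^t$.
\end{lemma}
\begin{proof}
Put $F_\nu:=e^{\Phi+V}Z_\nu=\int e^{\Phi+V-h(x,\cdot)}\nu(\dd x)$. The exponent is convex on $\Theta$, so H\"older's inequality gives
\[
F_{\nu_t}((1-t)\theta_0+t\theta_1)\le F_{\nu_0}(\theta_0)^{1-t}F_{\nu_1}(\theta_1)^t .
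\]
Apply the Pr\'ekopa--Leindler inequality to the reciprocals, extended by zero outside $\Theta$.
\end{proof}

\begin{theorem}\label{thm:renyi}
Under Assumption~\ref{ass:lc} we have, for every $\alpha\in(0,\infty)$,
\begin{equation}\label{eq:renyi}
D_\alpha(\pi_Z\Vert\pi_{\wt Z})\le\sup_{\theta\in\Theta}D_\alpha(\rho_\theta\Vert\wt\rho_\theta).
\end{equation}
\end{theorem}
\begin{proof}
Let $\alpha\ne1$ and let the right-hand side be finite. Let $w,\wt w$ be densities of $\nu,\wt\nu$ w.r.t.~a common measure, and let $\nu_\alpha$ have the density $w^\alpha\wt w^{1-\alpha}$, taken to be zero where $w=0$. Then
\[
A(\theta):=e^{(\alpha-1)D_\alpha(\rho_\theta\Vert\wt\rho_\theta)}=\frac{Z_{\nu_\alpha}(\theta)}{Z(\theta)^\alpha\wt Z(\theta)^{1-\alpha}}\in(0,\infty),
\]
and therefore
\begin{equation}\label{eq:ratio}
\int_\Theta\frac{f(\theta)^\alpha\wt f(\theta)^{1-\alpha}}{A(\theta)}\,\dd\theta=\frac{C(\nu_\alpha)}{C(\nu)^\alpha C(\wt\nu)^{1-\alpha}}.
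\end{equation}
For $\alpha<1$ the right-hand side of \eqref{eq:ratio} is at least one by Lemma~\ref{lem:PL}. Hence $\int f^\alpha\wt f^{1-\alpha}\ge\inf A$. For $\alpha>1$ we have $w=\wt w^{1-1/\alpha}(w^\alpha\wt w^{1-\alpha})^{1/\alpha}$, so the same lemma shows that it is at most one. Hence $\int f^\alpha\wt f^{1-\alpha}\le\sup A$. In both cases this is \eqref{eq:renyi}. The case $\alpha=1$ follows by letting $\alpha\uparrow1$.
\end{proof}

For $\alpha=1/2$ the theorem says that the Hellinger distance of the posteriors is at most the supremum of the Hellinger distances of the Gibbs distributions.

\begin{example}[Equality]\label{ex:gauss}
Let $G=\Theta=\R^d$, $h(x,\theta)=-\langle\theta,x\rangle$ and $\Phi=h(x_{\rm obs},\cdot)$. Take $\nu=N(0,sI)$ and $\wt\nu=N(b,sI)$. Then $\rho_\theta=N(s\theta,sI)$ and $\wt\rho_\theta=N(s\theta+b,sI)$. For the Lebesgue prior,
\[
\pi_Z=N(x_{\rm obs}/s,\,I/s),\qquad\pi_{\wt Z}=N((x_{\rm obs}-b)/s,\,I/s).
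\]
Both pairs are affine images of a pair of standard normal distributions whose means are $|b|/\sqrt s$ apart. Thus \eqref{eq:renyi} is an equality for all $\alpha$. Likewise $\tv{\pi_Z-\pi_{\wt Z}}=\tv{\rho_\theta-\wt\rho_\theta}$.
\end{example}

\begin{remark}[Log-concavity is necessary]
Replace the prior in Example~\ref{ex:gauss} by any probability measure $\mu$. Suppose that \eqref{eq:renyi} holds with $\alpha=1$ for all $s$, $b$ and $x_{\rm obs}$. Its right-hand side is $|b|^2/(2s)$. Since $\pi_{\wt Z}\propto e^{-\langle b,\cdot\rangle}\pi_Z$, its left-hand side is $\frac12\langle b,\Sigma b\rangle+o(|b|^2)$, where $\Sigma$ is the covariance matrix of $\pi_Z$. So $\Sigma\preceq I/s$. The logarithm of the density of $\mu*N(0,I/s)$ has the Hessian $s^2\Sigma-sI\preceq0$ at $x_{\rm obs}/s$. Hence this convolution is log-concave for every $s$. Weak limits of log-concave measures are log-concave \cite{Bor}, so $\mu$ is log-concave.
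\end{remark}

\subsection{Total variation distance}
Passing through the Hellinger distance loses a square root. The next result avoids this loss.

\begin{theorem}\label{thm:tv}
Let Assumption~\ref{ass:lc} hold and put $\Delta:=\tv{\pi_Z-\pi_{\wt Z}}$. Then
\begin{equation}\label{eq:avg}
\Delta\Big(1-\frac\Delta2\Big)\le2\int_\Theta\tv{\rho_\theta-\wt\rho_\theta}\,(\pi_Z+\pi_{\wt Z})(\dd\theta),
\end{equation}
and
\begin{equation}\label{eq:six}
\Delta\le6\sup_{\theta\in\Theta}\tv{\rho_\theta-\wt\rho_\theta}.
\end{equation}
\end{theorem}
\begin{proof}
We begin with an infinitesimal version. For a bounded measurable $\gamma\colon G\to\R$ write $\bar\gamma(\theta):=\rho_\theta(\gamma)$. By Lemma~\ref{lem:PL} the function $t\mapsto\log C(e^{t\gamma}\nu)$ is concave. Computing its second derivative at zero gives
\begin{equation}\label{eq:var}
\operatorname{Var}_{\pi_Z}(\bar\gamma)\le\int_\Theta\operatorname{Var}_{\rho_\theta}(\gamma)\,\pi_Z(\dd\theta).
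\end{equation}
Let $\theta\sim\pi_Z$ and, given $\theta$, let $X,X'$ be independent with law $\rho_\theta$. Suppose first that $\gamma$ is an indicator, and put $a:=\pi_Z(\bar\gamma)$. The two sides of \eqref{eq:var} then add up to $a(1-a)$, so $a(1-a)\le2\pi_Z(\bar\gamma(1-\bar\gamma))$. Since $0\le\bar\gamma\le1$, we get
\[
\pi_Z(|\bar\gamma-a|)\le2a(1-a)\le4\pi_Z(\bar\gamma(1-\bar\gamma))=2\,\mathbb E|\gamma(X)-\gamma(X')|.
\]
For a general bounded $\gamma$, apply this to $\mathbf 1_{\{\gamma>t\}}$ and integrate over $t$. This yields
\begin{equation}\label{eq:local}
\pi_Z\big(|\bar\gamma-\pi_Z(\bar\gamma)|\big)\le2\,\mathbb E|\gamma(X)-\gamma(X')|\le4\int_\Theta\rho_\theta\big(|\gamma-\bar\gamma(\theta)|\big)\,\pi_Z(\dd\theta).
\end{equation}

Now rescale $\nu$ and $\wt\nu$ so that $C_Z=C_{\wt Z}=1$. This changes none of the probability measures. For $t\in(0,1)$ let $\nu_t:=(1-t)\nu+t\wt\nu$, with corresponding $Z_t$, $C_t$, $\rho_{t,\theta}$ and posterior density $f_t$. Let $s_t:=t\wt Z/Z_t$, which increases from $0$ to $1$ for each $\theta$. Then
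\[
\rho_{t,\theta}=(1-s_t)\rho_\theta+s_t\wt\rho_\theta,\qquad C_tf_t=(1-s_t)f+s_t\wt f .
\]
In particular $C_t\ge\int\min\{f,\wt f\}=1-\Delta/2$. The function $\gamma_t:=\dd(\wt\nu-\nu)/\dd\nu_t$ is bounded by $1/\min\{t,1-t\}$. With $\bar\gamma_t(\theta):=\rho_{t,\theta}(\gamma_t)$ we have
\[
\partial_tf_t=-\Big(\bar\gamma_t-\int\bar\gamma_tf_t\Big)f_t,\qquad
(\gamma_t-\bar\gamma_t(\theta))\,\rho_{t,\theta}=\partial_t\rho_{t,\theta}=(\partial_ts_t)\,(\wt\rho_\theta-\rho_\theta).
\]
Applying \eqref{eq:local} to $\nu_t$ and $\gamma_t$ gives
\[
\Delta\le\int_0^1\!\!\int_\Theta|\partial_tf_t|\,\dd\theta\,\dd t
\le\frac4{1-\Delta/2}\int_\Theta\tv{\rho_\theta-\wt\rho_\theta}\int_0^1\big((1-s_t)f+s_t\wt f\big)\,\partial_ts_t\,\dd t\,\dd\theta .
\]
The inner integral equals $(f+\wt f)/2$, which proves \eqref{eq:avg}.

Let $\eta$ be the supremum in \eqref{eq:six}. We have $\int\sqrt{\dd\rho_\theta\,\dd\wt\rho_\theta}\ge1-\eta/2$ for all $\theta$. Theorem~\ref{thm:renyi} with $\alpha=1/2$ gives $\int(f\wt f)^{1/2}\ge1-\eta/2$. By the Cauchy--Schwarz inequality,
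\[
\Delta\le2\big(1-(1-\eta/2)^2\big)^{1/2}\le2\sqrt\eta .
\]
If $\eta\ge1/9$, this is at most $6\eta$. Otherwise $\Delta\le2/3$, and \eqref{eq:avg} gives $\frac23\Delta\le4\eta$.
\end{proof}

By Example~\ref{ex:gauss} the constant in \eqref{eq:six} cannot be smaller than one.

\subsection{Discrepancy and Wasserstein distance}
Here we estimate the norms in \eqref{eq:HRS} themselves, under a weaker notion of closeness. The \emph{discrepancy} of $\nu$ and $\wt\nu$ is the supremum of $|\rho_\theta(B)-\wt\rho_\theta(B)|$ over $\theta\in\Theta$ and over the sets
\[
B=\{x\colon h(x,\vartheta)-h(x,\vartheta')>t\},\qquad\vartheta,\vartheta'\in\Theta,\ t\in\R .
\]
It is at most $\frac12\sup_\theta\tv{\rho_\theta-\wt\rho_\theta}$. Under Assumption~\ref{ass:lin} these sets are preimages of half-spaces under $H$. The discrepancy can therefore be small even if $\wt\nu$ is a weighted empirical measure that is singular to $\nu$. Put
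\[
\lambda:=\log(Z/\wt Z),\qquad m(\theta,\theta'):=1-\tfrac12\tv{\rho_\theta-\rho_{\theta'}} .
\]

\begin{lemma}\label{lem:overlap}
For any $h$, if the discrepancy is at most $\delta$, then for all $\theta,\theta'\in\Theta$,
\[
m(\theta,\theta')\tanh\big(|\lambda(\theta)-\lambda(\theta')|/2\big)\le\delta .
\]
\end{lemma}
\begin{proof}
By symmetry assume $a:=\lambda(\theta)-\lambda(\theta')\ge0$. Let $r:=e^{h(\cdot,\theta)-h(\cdot,\theta')}Z(\theta)/Z(\theta')$. Then $\rho_{\theta'}=r\rho_\theta$ and $\wt\rho_{\theta'}=e^{-a}r\wt\rho_\theta$. Moreover,
\[
m:=m(\theta,\theta')=\rho_\theta(\min\{1,r\})=\rho_{\theta'}(\min\{1,1/r\}).
\]
Both integrands take values in $[0,1]$, and their nontrivial superlevel sets are among the sets $B$. Hence
\[
m-\delta\le\wt\rho_{\theta'}(\min\{1,1/r\})=e^{-a}\wt\rho_\theta(\min\{1,r\})\le e^{-a}(m+\delta).
\]
Rearranging gives the claim.
\end{proof}

Under Assumption~\ref{ass:lin} we also use the Bhattacharyya distance
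\[
d_B(\theta,\theta'):=-\log\int\sqrt{\dd\rho_\theta\,\dd\rho_{\theta'}}=\log\frac{\sqrt{Z(\theta)Z(\theta')}}{Z((\theta+\theta')/2)} .
\]
The Cauchy--Schwarz inequality gives $e^{-2d_B}\le m(2-m)$. Fix $\theta,\theta'$ and put $\theta(s):=\theta+s(\theta'-\theta)$ and $z(s):=\log Z(\theta(s))$. The function $z$ is convex, continuous on $[0,1]$ and smooth in the interior. Integration by parts shows that
\begin{equation}\label{eq:tent}
d_B(\theta(s_0),\theta(s_1))=\frac12\int_{s_0}^{s_1}\min\{s-s_0,s_1-s\}\,z''(s)\,\dd s,\qquad s_0\le s_1 .
\end{equation}
Consequently $d_B$ is \emph{superadditive}: its value on a segment is at least the sum of its values on non-overlapping subsegments.

\begin{lemma}\label{lem:segment}
Let Assumption~\ref{ass:lin} hold and let the discrepancy be at most $\delta\in(0,1/5]$. If $|\lambda(\theta)-\lambda(\theta')|\ge5k\delta$ for an integer $k\ge0$, then
\[
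d_B(\theta,\theta')\ge\frac k7,\qquad k^2\le\frac74\sup_{x,x'\in G}\langle\theta'-\theta,H(x)-H(x')\rangle .
\]
\end{lemma}
\begin{proof}
Let $k\ge1$. Since $\lambda$ is continuous on the segment, there are $0=s_0<\dots<s_k=1$ such that $\lambda(\theta(s_{i-1}))$ and $\lambda(\theta(s_i))$ differ by at least $5\delta$. We have $\tanh(5\delta/2)\ge2\delta$. By Lemma~\ref{lem:overlap}, each consecutive pair has $m\le1/2$, and thus $d_B\ge\frac12\log\frac43>\frac17$. The first claim follows by superadditivity. By \eqref{eq:tent} we also have $\frac47\le(s_i-s_{i-1})\int_{s_{i-1}}^{s_i}z''$. Take square roots, sum over $i$ and apply the Cauchy--Schwarz inequality to obtain $\frac47k^2\le\int_0^1z''$. The second claim follows because $-z'(s)$ is the mean of $\langle\theta'-\theta,H\rangle$ under $\rho_{\theta(s)}$.
\end{proof}

\begin{theorem}\label{thm:disc}
Let Assumption~\ref{ass:lc} hold and let the discrepancy be at most $\delta\in(0,1/5]$. If $\lambda_0$ is a median of $\lambda$ under $\pi_Z$, then
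\[
\pi_Z(|\lambda-\lambda_0|\ge t)\le6e^{-t/(18\delta)},\qquad t\ge0 .
\]
With $c:=e^{\lambda_0}$ we have, for $1\le p\le1/(36\delta)$,
\begin{equation}\label{eq:Lp}
\Big\Vert\frac Z{c\wt Z}-1\Big\Vert_{\pi_Z,p}\le36\,(6\Gamma(p+1))^{1/p}\,\delta\le216\,p\,\delta .
\end{equation}
\end{theorem}
\begin{proof}
Let $A:=\{\lambda\le\lambda_0\}$ and $A':=\{\lambda\ge\lambda_0+5k\delta\}$. For $\theta\in A$ and $\theta'\in A'$, the convexity of $\Phi+V$ and Lemma~\ref{lem:segment} give
\[
f\Big(\frac{\theta+\theta'}2\Big)\ge e^{d_B(\theta,\theta')}\sqrt{f(\theta)f(\theta')}\ge e^{k/7}\sqrt{f(\theta)f(\theta')} .
\]
The Pr\'ekopa--Leindler inequality for $f\mathbf 1_A$, $f\mathbf 1_{A'}$ and $e^{-k/7}f$ yields $\pi_Z(A)\pi_Z(A')\le e^{-2k/7}$. The lower tail is treated in the same way, so $\pi_Z(|\lambda-\lambda_0|\ge5k\delta)\le4e^{-2k/7}$. Choosing $k=\lfloor t/(5\delta)\rfloor$ proves the first assertion. The $p$-th power of the norm in \eqref{eq:Lp} is then at most
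\[
\int_0^\infty p(e^t-1)^{p-1}e^t\cdot6e^{-t/(18\delta)}\dd t\le6p\int_0^\infty t^{p-1}e^{-t/(36\delta)}\dd t=6\Gamma(p+1)(36\delta)^p .
\]
Finally, $\Gamma(p+1)\le p^p$.
\end{proof}

Since $\pi_{c\wt Z}=\pi_{\wt Z}$, we can insert the cases $p=1$ and $p=2$ into \eqref{eq:HRS}.

\begin{corollary}\label{cor:wass}
Let Assumption~\ref{ass:lc} hold and let the discrepancy be at most $\delta$. Then $\tv{\pi_Z-\pi_{\wt Z}}\le432\,\delta$. If $\delta\le1/250$, then also $W(\pi_Z,\pi_{\wt Z})\le500\,\delta\,|\pi_Z|^{(2)}$ for the Euclidean metric.
\end{corollary}

Apart from constants, neither the factor $p$ nor the range of $p$ in \eqref{eq:Lp} can be improved.

\begin{example}
Let $G=\Theta=(0,\infty)$, $h(x,\theta)=\theta x$ and $\Phi(\theta)=\theta$. Let $\mu$ and $\nu$ be the Lebesgue measure, and let $\wt\nu(\dd x)=x^{-b}\dd x$ with $0<b\le1/2$. Then $f(\theta)=\theta e^{-\theta}$ and $Z/\wt Z\propto\theta^{-b}$. For every $\theta$,
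\[
D_1(\rho_\theta\Vert\wt\rho_\theta)=\log\Gamma(1-b)+b\,\Gamma'(1)=\sum_{k\ge2}\frac{\zeta(k)}kb^k\le2b^2 .
\]
By Pinsker's inequality the discrepancy is at most $b$. If $pb\ge2$, the norm in \eqref{eq:Lp} is infinite for every $c>0$. Let $pb<2$. For every $c>0$ we have $|\log(Z/(c\wt Z))|\ge pb/2$ either on $(0,e^{-p}]$ or on $[1,\infty)$. Both sets have posterior probability at least $e^{-2p}/6$. So the norm is at least $(1-e^{-pb/2})/(6e^2)\ge pb/180$.
\end{example}

\section{Monte Carlo recovery -- lower bounds}\label{sec:MC}
From now on $G$ is finite, $\mu$ is a probability measure and $\Phi=h(x_{\rm obs},\cdot)$ for some $x_{\rm obs}\in G$. We call $M=(\Theta,\mu,G,h,x_{\rm obs})$ a \emph{model}. An algorithm knows the model, but not the nonzero measure $\nu$. This describes methods that use the values $h(X,\cdot)$ of simulated states $X$, such as the one in \cite[Section~3.2]{HRS}. Indeed, if states with the same function $h(x,\cdot)$ are merged, then $\nu$ becomes the unknown density of states. The lower bounds in \cite{Kol} use the same convention.

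An \emph{$\eta$-sampler} for $\nu$ is a family $(q_\theta)_{\theta\in\Theta}$ of distributions on $G$ with $\tv{q_\theta-\rho_\theta}\le\eta$ for all $\theta$. An algorithm chooses finitely many parameters, possibly adaptively and at random. For each chosen $\theta$ it receives a fresh draw from $q_\theta$. It then returns a probability measure $\widehat\pi$ on $\Theta$. Let $e(\eta,M)$ be the infimum, over all algorithms with any number of draws, of
\[
\sup_{\nu,\,q}\ \mathbb E\tv{\widehat\pi-\pi_Z},
\]
where $q$ ranges over the $\eta$-samplers for $\nu$.

\subsection{Worst-case error}
Let $\mathcal M_1(\kappa)$ be the class of models with $h(x,\theta)-h(x',\theta)\le\log\kappa$ for all $x,x',\theta$. Equivalently, one can choose $u/\ell\le\kappa$. Let $\mathcal M_2(\kappa)$ and $\mathcal M_3(\kappa)$ be the subclasses that satisfy Assumption~\ref{ass:lin} and Assumption~\ref{ass:lc}, respectively, in any dimension $d$. Put $e_i(\eta,\kappa):=\sup_{M\in\mathcal M_i(\kappa)}e(\eta,M)$, which is at most $2$.

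\begin{theorem}\label{thm:floor}
There is an absolute constant $c>0$ such that for all $\kappa\ge3$ and $\eta\in(0,1]$,
\begin{align*}
c\min\{1,\kappa\eta\}&\le e_1(\eta,\kappa)\le4\kappa\eta,\\
c\min\{1,\eta\sqrt{\log\kappa}\}&\le e_2(\eta,\kappa)\le30\,\eta\sqrt{\log\kappa},\\
c\,\eta&\le e_3(\eta,\kappa)\le12\,\eta .
\end{align*}
\end{theorem}
\begin{proof}
We start with the lower bounds. Suppose that
\begin{equation}\label{eq:close}
\sup_{\theta\in\Theta}\tv{\rho_\theta-\wt\rho_\theta}\le\eta .
\end{equation}
Then $q=\wt\rho$ is an $\eta$-sampler for both $\nu$ and $\wt\nu$. The output of an algorithm has the same law in both cases. By the triangle inequality, its expected error is at least $\frac12\tv{\pi_Z-\pi_{\wt Z}}$ in one of them. It remains to find suitable pairs.

For $\mathcal M_1$ take $\Theta=G=\{1,2\}$. Let $e^{-h(x,\theta)}$ equal $\kappa$ if $x=\theta$ and $1$ otherwise. Let $x_{\rm obs}=1$, $\mu\propto(1,\kappa)$, $\nu=(1,1)$ and $\wt\nu=(1,1+b)$ with $b:=\min\{1,\kappa\eta/2\}$. The probability of the state $x\neq\theta$ changes by at most $b/\kappa$, so \eqref{eq:close} holds. The posterior $\pi_Z$ is uniform, and
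\[
\tv{\pi_Z-\pi_{\wt Z}}=\frac{\wt Z(2)-\wt Z(1)}{\wt Z(2)+\wt Z(1)}=\frac{\kappa-1}{\kappa+1}\cdot\frac b{2+b}\ge\frac b6 .
\]

For $\mathcal M_3$ take the uniform prior on $\Theta=[-1,1]$, and let $G=\{0,1\}$, $h(x,\theta)=-\theta x$ and $x_{\rm obs}=0$. Let $\pi_b$ be the posterior for the base measure $(1,e^b)$. The logistic function is $\frac14$-Lipschitz, so the choices $b=0$ and $b=2\eta$ satisfy \eqref{eq:close}. The derivative of $\pi_b((0,1])$ w.r.t.~$b$ is minus the covariance under $\pi_b$ of $\mathbf 1_{(0,1]}$ and the strictly increasing function $\theta\mapsto1/(1+e^{-\theta-b})$. This covariance is positive and continuous in $b\in[0,2]$, hence bounded below by an absolute constant.

For $\mathcal M_2$ the case $\log\kappa<4$ follows from the bound for $\mathcal M_3$. Otherwise take Example~\ref{ex:ising} with $n:=2\lfloor\frac14\log\kappa\rfloor\ge\frac14\log\kappa$ and the uniform prior on $\{-1,1\}$. Let $\wt\nu:=e^{-bH}\nu$ with $b:=\eta/\sqrt n$, which shifts the parameter by $b$. Since $(\log Z)''\le n$ on $\R$, we have $D_1(\rho_\theta\Vert\wt\rho_\theta)\le nb^2/2$, and Pinsker's inequality gives \eqref{eq:close}. Again $\pi_Z$ is uniform, whereas
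\[
\log\frac{\wt Z(1)}{\wt Z(-1)}=n\int_{1-b}^{1+b}\tanh t\,\dd t\ge\frac34nb .
\]
Thus $\tv{\pi_Z-\pi_{\wt Z}}\ge\tanh(\frac38\eta\sqrt n)$.

We turn to the upper bounds. We claim that, for every model in $\mathcal M_i(\kappa)$ and all $\nu,\wt\nu$,
\begin{equation}\label{eq:K}
\tv{\pi_Z-\pi_{\wt Z}}\le K_i\sup_\theta\tv{\rho_\theta-\wt\rho_\theta},\qquad K_1=2\kappa,\quad K_2=15\sqrt{\log\kappa},\quad K_3=6 .
\end{equation}
For $i=3$ this is Theorem~\ref{thm:tv}. For $i=1,2$ let $2\delta>0$ be an upper bound for the supremum, and let $a:=\sup\lambda-\inf\lambda$. Since $\dd\pi_{\wt Z}/\dd\pi_Z\ge e^{-a}$, we have
\[
\tv{\pi_Z-\pi_{\wt Z}}\le2(1-e^{-a})\le4\tanh(a/2)\le2a .
\]
For $i=1$ we have $\rho_\theta\ge\nu/(\kappa\nu(G))$ for all $\theta$, so $m\ge1/\kappa$. Lemma~\ref{lem:overlap} gives $\tanh(a/2)\le\kappa\delta$. For $i=2$ the claim is trivial unless $\delta\le1/5$. In that case the supremum in Lemma~\ref{lem:segment} is at most $2\log\kappa$, so $a\le5\delta(1+2\sqrt{\log\kappa})\le15\delta\sqrt{\log\kappa}$. This proves \eqref{eq:K}.

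Fix $\varepsilon>0$. The vectors $h(\cdot,\theta)-\Phi(\theta)$ form a bounded subset of $\R^G$. Choose a finite set $T\subseteq\Theta$ whose vectors are an $\varepsilon$-net of this subset in the maximum norm. Then each $\theta$ has a $\vartheta\in T$ with $\tv{\rho_\theta-\rho_\vartheta}\le4\varepsilon$ for every base measure. Draw $N$ times from each $q_\vartheta$, $\vartheta\in T$, and let $\widehat q_\vartheta$ be the empirical distributions. Choose a probability vector $\wt\nu$ that minimizes $\max_{\vartheta\in T}\tv{\wt\rho_\vartheta-\widehat q_\vartheta}$, and return $\pi_{\wt Z}$. Put $\xi:=\max_{\vartheta\in T}\tv{\widehat q_\vartheta-q_\vartheta}$, so that $\mathbb E\xi\le|T|\sqrt{|G|/N}$. Comparison with $\nu/\nu(G)$ shows that the minimum is at most $\eta+\xi$. Therefore
\[
\sup_\theta\tv{\rho_\theta-\wt\rho_\theta}\le2\eta+2\xi+8\varepsilon .
\]
Apply \eqref{eq:K}, let $N\to\infty$ and then $\varepsilon\to0$. This gives $e_i(\eta,\kappa)\le2K_i\eta$.
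\end{proof}

\begin{remark}[Number of draws]\label{rem:cost}
In $\mathcal M_3(\kappa)$ an error of order $\eta$ can be reached with a number of draws that does not depend on $|G|$. The vectors above span a space of dimension at most $d$, so for $\varepsilon=\eta$ we can take $|T|\le(1+2\eta^{-1}\log\kappa)^d$. In the minimization and in $\xi$, replace the total variation distance by the largest difference on preimages of half-spaces. Then $\mathbb E\xi=O(\sqrt{(d+\log|T|)/N})$ by the Vapnik--Chervonenkis and bounded differences inequalities. By Corollary~\ref{cor:wass} it suffices to take $N$ of order $(d+\log|T|)/\eta^2$. For fixed $d$ the total is polynomial in $1/\eta$ and $\log\kappa$.
\end{remark}

\subsection{Individual Gibbs distributions}
Let $\Theta$ be a compact interval and $h(x,\theta)=\theta H(x)$, as for an Ising model on any graph. Fix an arbitrary prior and a base measure $\nu$. Let $\omega(\eta)$ be the supremum of $\tv{\pi_Z-\pi_{\wt Z}}$ over all $\wt\nu$ that satisfy \eqref{eq:close}. By the argument above, no algorithm can guarantee an error below $\omega(\eta)/2$ for $\nu$ and all these $\wt\nu$ simultaneously.

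Define a cooling schedule $\min\Theta=\theta_0<\dots<\theta_K$ by $d_B(\theta_{k-1},\theta_k)=1$, continuing for as long as possible within $\Theta$. By superadditivity $K$ is finite. Let
\[
\sigma(\theta):=\max\{k\colon\theta_k\le\theta\},\qquad \mathcal S:=\min_{a\in\R}\pi_Z(|\sigma-a|).
\]
Thus $\mathcal S$ is the spread of the posterior, counted in steps of the schedule. Unless it is small, it determines the order of the amplification of the sampling error.

\begin{theorem}\label{thm:instance}
For every such model and every $\nu$,
\[
\frac{\mathcal S-3}6\le\liminf_{\eta\to0}\frac{\omega(\eta)}\eta\le\limsup_{\eta\to0}\frac{\omega(\eta)}\eta\le30(\mathcal S+1).
\]
\end{theorem}
\begin{proof}
For $1\le k\le K$ let $B_k:=\{x\colon\rho_{\theta_k}(x)>\rho_{\theta_{k-1}}(x)\}$. The function $\theta\mapsto\rho_\theta(x)$ is log-concave. So for $\theta\le\theta_{k-1}$ we have $\rho_\theta\le\rho_{\theta_k}$ on $B_k$, which gives $\rho_\theta(B_k)\le e^{-d_B(\theta,\theta_k)}$. Likewise $\rho_\theta(G\setminus B_k)\le e^{-d_B(\theta_{k-1},\theta)}$ for $\theta\ge\theta_k$. By superadditivity,
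\[
\rho_\theta(B_k)\le e^{-(k-\sigma(\theta)-1)}\ \text{ if }k>\sigma(\theta),\qquad
\rho_\theta(G\setminus B_k)\le e^{-(\sigma(\theta)-k+1)}\ \text{ if }k\le\sigma(\theta).
\]
Hence $\gamma:=\sum_k\mathbf 1_{B_k}$ satisfies $\rho_\theta(|\gamma-\sigma(\theta)|)\le1+2\sum_{i\ge1}e^{-i}\le3$. In particular $|\bar\gamma-\sigma|\le3$ for $\bar\gamma(\theta)=\rho_\theta(\gamma)$. Let $\wt\nu:=(1+t\gamma)\nu$ with $t:=\eta/6$. Then
\[
\tv{\rho_\theta-\wt\rho_\theta}=\frac{t\,\rho_\theta(|\gamma-\bar\gamma(\theta)|)}{1+t\bar\gamma(\theta)}\le\eta .
\]
Since $\pi_{\wt Z}\propto\pi_Z/(1+t\bar\gamma)$, the quotient $\tv{\pi_Z-\pi_{\wt Z}}/t$ tends to $\pi_Z(|\bar\gamma-\pi_Z(\bar\gamma)|)\ge\mathcal S-3$ as $t\to0$. This proves the lower bound.

For the upper bound, two parameters in the same step of the schedule, or in $[\theta_K,\max\Theta]$, have $d_B\le1$ and thus $m\ge e^{-2}/2$. Under \eqref{eq:close}, Lemma~\ref{lem:overlap} shows that their values of $\lambda$ differ by at most $15\eta$ once $\eta$ is small. With an integer median $j$ of $\sigma$ we obtain
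\[
|\lambda(\theta)-\lambda(\theta_j)|\le15\eta\,(|\sigma(\theta)-j|+1).
\]
Now apply the first estimate in \eqref{eq:HRS} to $e^{\lambda(\theta_j)}\wt Z$ and use that $\sigma$ is bounded.
\end{proof}

\subsection{Multiple importance sampling}
Consider Example~\ref{ex:ising} with the uniform prior on $[-1,1]$. By Theorem~\ref{thm:floor} the smallest attainable error is at most $12\eta$ for every $n$. The estimator of \cite[Section~3.2]{HRS} uses points $\theta_1,\dots,\theta_J\in\Theta$ and weights $p_j>0$ with sum one. It replaces $Z$ by
\[
\wt S_N(\theta):=\frac1N\sum_{i=1}^N\sum_{j=1}^Jp_j\,e^{-(\theta-\theta_j)H(X_{i,j})} .
\]
We let the $X_{i,j}$ be independent draws from $q_{\theta_j}$, where
\[
q_\theta:=\Big(1-\frac\eta2\Big)\rho_\theta+\frac\eta4(\delta_{x^+}+\delta_{x^-}),\qquad H(x^\pm)=\mp n .
\]
This is an $\eta$-sampler. It is the law of a Markov chain that starts at a random extreme state and has not yet moved with probability $\eta/2$, and is otherwise in equilibrium. As $N\to\infty$, almost surely $\wt S_N$ converges uniformly to $S:=\mathbb E\wt S_1$, and $\pi_{\wt S_N}\to\pi_S$ in total variation.

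\begin{theorem}\label{thm:MIS}
Let $\eta=\eta_n\in(0,1]$ satisfy $\log(1/\eta_n)=o(\sqrt n)$. Then, as $n\to\infty$ through the even integers,
\[
\inf\ \tv{\pi_Z-\pi_S}\longrightarrow2,
\]
where the infimum is taken over all $J$, all points $\theta_j$ and all weights $p_j$.
\end{theorem}
\begin{proof}
Let $R(\theta):=\frac\eta2\sum_jp_j\cosh(n(\theta-\theta_j))\ge\eta/2$. Since $Z(\theta)/Z(\theta_j)\le\cosh^n\theta\le e^{n\theta^2/2}$, we have
\[
R(\theta)\le S(\theta)\le R(\theta)+e^{n\theta^2/2}.
\]
As a positive combination of $e^{n\theta}$ and $e^{-n\theta}$, the function $R$ is a multiple of $\cosh(n(\theta-\theta_*))$ for some $\theta_*\in\R$. Fix $r\ge1$, let $n\ge r^2$ and put $I:=[-r/\sqrt n,r/\sqrt n]$. Let $\bar\theta$ be the point of $I$ closest to $\theta_*$. Then
\[
S(\theta)\ge\tfrac12R(\bar\theta)\,e^{n|\theta-\bar\theta|},\qquad\theta\in I .
\]
On a subinterval of $I$ of length $1/n$ with endpoint $\bar\theta$ we have
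\[
S\le eR(\bar\theta)+e^{r^2/2}\le5e^{r^2/2}R(\bar\theta)/\eta .
\]
Let $w:=(\log(1/\eta)+n^{1/4})/n$ and $A:=\{\theta\in I\colon|\theta-\bar\theta|>w\}$. The two estimates give
\[
\pi_S(A)\le20\,\eta^{-1}e^{r^2/2-nw}=20\,e^{r^2/2-n^{1/4}} .
\]
On $[-1,1]$ we have $e^{\theta^2/3}\le\cosh\theta\le e^{\theta^2/2}$. Hence the density of $\pi_Z$ is at most $\sqrt n\,e^{-n\theta^2/3}$, and
\[
\pi_Z(A)\ge1-2\int_r^\infty e^{-t^2/3}\dd t-2w\sqrt n .
\]
Neither bound depends on the points or the weights, and $w\sqrt n\to0$. Use $\tv{\pi_Z-\pi_S}\ge2(\pi_Z(A)-\pi_S(A))$, let $n\to\infty$ and then $r\to\infty$.
\end{proof}

The theorem concerns the limit $N\to\infty$. As long as $NJ\eta$ is small, the coupling argument shows that the bounds of \cite{HRS} remain approximately valid.

\section{Conclusion}
We determined the worst-case order of the error that an inexact Gibbs sampler forces on every recovery algorithm that sees the base measure only through its draws. In the generality of \cite{HRS}, the sampling error is amplified by a factor of order $u/\ell$. For exponential families on convex parameter sets the factor is of order $\sqrt{\log(u/\ell)}$, and with a log-concave prior it is an absolute constant. The multiple importance sampler of \cite{HRS} does not share this robustness for large samples.

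Two questions remain open. The constant for R\'enyi divergences is optimal, but for the total variation estimate \eqref{eq:six} we only know that the best constant lies in $[1,6]$. Moreover, the algorithm of Remark~\ref{rem:cost} uses a number of draws that is exponential in $d$. We do not know whether polynomially many draws suffice to sample the posterior with an error of order $\eta$, uniformly in the dimension.

\begin{thebibliography}{99}
\bibitem{AFEB} P.~Alquier, N.~Friel, R.~Everitt, and A.~Boland, \emph{Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels}, Stat. Comput. \textbf{26} (2016), 29--47.
\bibitem{Ben} C.~H. Bennett, \emph{Efficient estimation of free energy differences from Monte Carlo data}, J. Comput. Phys. \textbf{22} (1976), 245--268.
\bibitem{Bor} C.~Borell, \emph{Convex measures on locally convex spaces}, Ark. Mat. \textbf{12} (1974), 239--252.
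\bibitem{BL} H.~J. Brascamp and E.~H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal. \textbf{22} (1976), 366--389.
\bibitem{CK} D.~Cordero-Erausquin and B.~Klartag, \emph{Moment measures}, J. Funct. Anal. \textbf{268} (2015), 3834--3866.
\bibitem{DL} D.~L. Donoho and R.~C. Liu, \emph{The ``automatic'' robustness of minimum distance functionals}, Ann. Statist. \textbf{16} (1988), 552--586.
\bibitem{EH} T.~van Erven and P.~Harremo\"es, \emph{R\'enyi divergence and Kullback--Leibler divergence}, IEEE Trans. Inform. Theory \textbf{60} (2014), 3797--3820.
\bibitem{Gar} R.~J. Gardner, \emph{The Brunn--Minkowski inequality}, Bull. Amer. Math. Soc. \textbf{39} (2002), 355--405.
\bibitem{GLLST} S.~Gopi, Y.~T. Lee, D.~Liu, R.~Shen, and K.~Tian, \emph{Algorithmic aspects of the log-Laplace transform and a non-Euclidean proximal sampler}, arXiv:2302.06085.
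\bibitem{GST} A.~Gu, B.~Shi, and K.~Tian, \emph{Functional stochastic localization}, arXiv:2602.03999.
\bibitem{GLYYZ} H.~Guo, H.~Liu, X.~Yang, Y.~Yin, and Y.~Zhang, \emph{Optimal simulated annealing for partition function estimation}, arXiv:2609.20337.
\bibitem{HRS} M.~Habeck, D.~Rudolf, and B.~Sprungk, \emph{Stability of doubly-intractable distributions}, arXiv:2004.07310.
\bibitem{HK} D.~G. Harris and V.~Kolmogorov, \emph{Parameter estimation for Gibbs distributions}, arXiv:2007.10824.
\bibitem{Kol} V.~Kolmogorov, \emph{A faster approximation algorithm for the Gibbs partition function}, arXiv:1608.04223.
\bibitem{Mau} B.~Maurey, \emph{Some deviation inequalities}, Geom. Funct. Anal. \textbf{1} (1991), 188--197.
\bibitem{MRS} F.~Medina-Aguayo, D.~Rudolf, and N.~Schweizer, \emph{Perturbation bounds for Monte Carlo within Metropolis via restricted approximations}, arXiv:1809.09547.
\bibitem{OSS} H.~Owhadi, C.~Scovel, and T.~Sullivan, \emph{Brittleness of Bayesian inference under finite information in a continuous world}, Electron. J. Stat. \textbf{9} (2015), 1--79.
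\bibitem{Spr} B.~Sprungk, \emph{On the local Lipschitz stability of Bayesian inverse problems}, Inverse Problems \textbf{36} (2020), 055015.
\bibitem{SVV} D.~\v{S}tefankovi\v{c}, S.~Vempala, and E.~Vigoda, \emph{Adaptive simulated annealing: a near-optimal connection between sampling and counting}, J. ACM \textbf{56} (2009), Article 18.
\end{thebibliography}
\end{document}
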